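# Probability of Error of Fourier Decision Rules for Choice of Neighbors in Random Field Models

Claude

*Autonomous unpublished manuscript*

The neighbors in an autoregressive image model can be chosen by Bayesian rules based on the finite Fourier transform of the image. Kashyap, Chellappa, and Ahuja designed such a rule to minimize the probability of error, and also gave a simplified form of it. We determine how fast the probability of error of these rules decreases. We assume that the $N\times N$ image is cut from a homogeneous Gaussian autoregressive field, and that the prior densities are bounded above and away from zero on the whole homogeneity region. For the choice among the $2^8$ subsets of the eight nearest pixels, both rules have probability of error of exact order $(\ln N)^{-5/6}$. For the subsets of any larger square window it is $(\ln N)^{-1/2+o(1)}$. The true minimum is bounded by a negative power of $N$, and the simplified rule satisfies such a bound after a standard edge correction.

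## 1. INTRODUCTION

In image restoration, coding, and texture analysis, a gray level is often represented as a weighted sum of neighboring gray levels plus white noise [1]. The set of neighbors has to be inferred from the image. Kashyap, Chellappa, and Ahuja [2] posed this as a Bayesian decision problem, with the $2^8$ subsets of the eight nearest pixels as candidates. Treating the Fourier coefficients of the image as independent, they derived the rule of minimum probability of error, and then a simplified rule of Schwarz's type [3].

A rule of this kind can be judged in three ways:

(1) by its consistency for each fixed model,

(2) by the accuracy of the fitted model,

(3) by its probability of error, averaged over the prior.

The first criterion has received the most attention. Consistent rules are known for Gaussian fields [4, 5] and for discrete Markov fields [6, 7]. The second is used in [8] for Gaussian fields.

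The third criterion is the one that the rule of [2] was built to optimize, but its value for that rule does not seem to have been examined. In regular testing problems the optimal average error is about the inverse square root of the sample size, up to logarithmic factors [9]. This suggests an error near $1/N$. On the other hand, the Fourier coefficients of a nonperiodic image are only approximately independent. In two dimensions the approximation biases the estimates by an amount comparable to their standard deviation [10]. For a fixed model this changes the differences between maximized log likelihoods by a bounded amount, which a growing penalty eventually overcomes.

In this paper we show that this bounded term governs the probability of error. Among the $2^8$ neighborhoods, under uniform or comparable priors, the error is of order $(\ln N)^{-5/6}$. Reducing it to $\epsilon$ therefore requires $\ln N$ to be of order $\epsilon^{-6/5}$, although an image whose side is polynomial in $1/\epsilon$ contains enough information.

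Section 2 gives an expansion of the Fourier likelihood that remains valid for strongly correlated fields. Section 3 states the results on the probability of error. Section 4 exhibits the models responsible for the errors, and Section 5 relates the results to earlier work. The longer proofs are in the appendixes.

## 2. EXPRESSION FOR THE FOURIER LIKELIHOOD NEAR THE TRUE MODEL

Fix $r\ge1$ and the window $W=\{-r,\dots,r\}^2\setminus\{(0,0)\}$. The case $r=1$ gives the eight nearest pixels. For $Q\subset W$, consider the homogeneous field

$$y(s)+\sum_{q\in Q}\phi_q\,y(s+q)=\sqrt\rho\,u(s),\qquad s\in\mathbb Z^2, \tag{2.1}$$

where the $u(s)$ are independent standard normal variables. It is observed on an $N\times N$ grid $\Omega_s$. Put $A(\lambda)=1+\sum_q\phi_qe^{iq\cdot\lambda}$. The homogeneity condition of [2] is

$$\eta:=1-\max_\lambda|A(\lambda)-1|>0 . \tag{2.2}$$

It defines a bounded convex set $D_Q$ of coefficients, and it implies $\operatorname{Re}A\ge\eta$ and $|A|\le2$.

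Integrals over frequencies are normalized to total mass one. The inverse spectral density, the covariances, and the ratio of field variance to noise variance are

$$f=|A|^2/\rho,\qquad R(k)=\int e^{ik\cdot\lambda}/f,\qquad \gamma=\int|A|^{-2}.$$

The true value of $\rho$ lies in a fixed compact interval $J\subset(0,\infty)$ of positive length. The letters $c,K$ denote positive constants that may change from line to line. They depend only on $r$, $J$, and the prior introduced in Section 3.

Every $f$ belongs to the space $V$ of real even trigonometric polynomials $h=\sum h_ke^{ik\cdot\lambda}$ with $k\in\{-2r,\dots,2r\}^2$. Let $z(\lambda)=N^{-1}\sum_{s\in\Omega_s}y(s)e^{-is\cdot\lambda}$, and let $\Omega_\lambda$ be the set of $N^2$ Fourier frequencies. Up to a constant, minus twice the log likelihood of [2] at a positive $h\in V$ is

$$\ell(h)=\sum_{\Omega_\lambda}\big(|z|^2h-\ln h\big)=N^2\sum_kh_k\hat R(k)-\sum_{\Omega_\lambda}\ln h . \tag{2.3}$$

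Here $\hat R(k)$ is the average of $y(s)y(s+k)$ over $\Omega_s$, with $s+k$ reduced modulo $N$. Following Guyon [10], define $\ell^*$ by replacing $\hat R(k)$ with $R^*(k)$, the average over those pairs $s,s+k$ that both lie in $\Omega_s$.

Give $V$ the inner product $(g,h)=\int gh/f^2$ and the corresponding norm $\|\cdot\|$, where $f$ is the true model. Since $V$ is finite dimensional,

$$c\|h\|_\infty\le\|h\|\le K\eta^{-2}\|h\|_\infty . \tag{2.4}$$

Define the *edge vector* $b\in V$ by

$$(b,h)=\sum_k(|k_1|+|k_2|)\,R(k)\,h_k\qquad\text{for all }h\in V. \tag{2.5}$$

Since $|R(k)|\le\rho\gamma$, we have $\|b\|\le K\gamma\le K\eta^{-2}$.

THEOREM 1. *Let $N$ be large and $\eta\ge N^{-1/50}$. There is a random $\xi\in V$ for which the following hold, with $v=b+\xi$.*

(a) *$P(\|\xi\|>x)\le Ke^{-cx^2}$ for $0\le x\le N^{1/20}$.*

(b) *Uniformly for $\|h\|\le N^{1/5}$,*

$$\ell(f+h/N)-\ell(f)=\tfrac12\|h-v\|^2-\tfrac12\|v\|^2+O(N^{-1/3}).$$

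(c) *If $\|\xi\|\le N^{1/20}$, $\|h\|>N^{1/5}$, and $f+h/N>0$, then $\ell(f+h/N)-\ell(f)\ge\frac13N^{2/5}$.*

*The same statements hold for $\ell^*$ with $b$ replaced by $0$.*

The proof is in Appendix I.

*Comments.* (1) The bias (2.5) is the classical edge effect [10]. The theorem supplies the uniformity in $\eta$ that is needed for averaging over a prior.

(2) The expansion is in $f$ rather than in $\phi$, so it does not require the information matrix of the coefficients to be nonsingular.

## 3. PROBABILITY OF ERROR OF THE DECISION RULES

The class $C_Q$ consists of the functions $|A|^2/\rho$ with $\phi\in D_Q$, all $\phi_q\ne0$, and $\rho>0$. Distinct neighborhoods can describe the same field; for example, $C_Q=C_{-Q}$. We therefore count a decision $\hat Q$ as an *error* only when $f\notin C_{\hat Q}$.

We assume that every $Q\subset W$ has prior probability $P(Q)>0$. Given $Q$, the pair $(\phi,\rho)$ has a density on $D_Q\times J$ that is bounded above and away from zero. Let $\nu_Q$ be the resulting distribution of $f$. Since $\{\eta>\epsilon\}=(1-\epsilon)D_Q$,

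$$P(\eta\le\epsilon)\le K\epsilon . \tag{3.1}$$

The *probability of error* $P_e$ is computed under the prior and the exact distribution of the field (2.1).

### Decision Rules

Put

$$Z_Q=\int e^{-\ell/2}\,d\nu_Q,\qquad \ell_Q=\inf_{C_Q}\ell .$$

The *posterior rule* maximizes $P(Q)Z_Q$. This is rule (3.9) of [2], with the integration done exactly. The *penalized rule* with penalty $w$ minimizes $\ell_Q+w|Q|$. The choice $w=2\ln N$ gives the *simplified rule* (3.12) of [2], with the likelihood maximized over the class. Ties may be broken in any way.

THEOREM 2. *Under the above assumptions, and for all large $N$, both the posterior rule and the simplified rule satisfy*

$$c\,(\ln N)^{-5/6}\le P_e\le K(\ln N)^{-5/6}\qquad\text{if }r=1, \tag{3.2}$$

$$c\,(\ln N)^{-1/2}\le P_e\le K(\ln\ln N)^2(\ln N)^{-1/2}\qquad\text{if }r\ge2. \tag{3.3}$$

*Moreover, there is a $\delta>0$ such that every penalized rule with $w\to\infty$ and $w\le N^\delta$ satisfies these bounds with $w$ in place of $\ln N$.*

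THEOREM 3. *Under the same assumptions, there is a $\delta>0$ such that the simplified rule based on $\ell^*$ has $P_e\le KN^{-\delta}$. In particular, the minimum of $P_e$ over all decision rules is at most $KN^{-\delta}$.*

The lower bounds are proved in Section 4 and the upper bounds in Appendix IV.

*Comments.* (1) The posterior rule would be optimal if (2.3) came from the exact density of the image. For images cut from (2.1), its probability of error exceeds the minimum by a factor of at least a positive power of $N$.

(2) The two simplified rules in Theorems 2 and 3 have the same penalty. They differ only in their treatment of the border of the image.

(3) No other multiple of $\ln N$ as penalty changes the orders in (3.2) and (3.3).

## 4. SPECIAL CASES (MODELS WITH STRONG DEPENDENCE ALONG ROWS)

For small $\sigma>0$, consider

$$A=1-(1-\eta-\beta)\cos\lambda_1+i\kappa\sin\lambda_1-\beta e^{i\lambda_2},\qquad \sigma^2\le\eta\le2\sigma^2,\quad\sigma\le\kappa\le2\sigma, \tag{4.1}$$

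with $\rho$ in the middle third of $J$.

EXAMPLE 1. East, West, and North model. Take $r=1$ and $\sigma^2\le\beta\le2\sigma^2$. Then $Q=\{(\pm1,0),(0,1)\}$. Put $Q'=Q\cup\{(\pm1,1)\}$.

EXAMPLE 2. East and West model. Take $r\ge2$ and $\beta=0$. Then $Q=\{(\pm1,0)\}$. Put $Q'=Q\cup\{(2,0)\}$.

In both examples the $\phi_q$ are negative with sum $\eta-1$, so $\eta$ agrees with (2.2). The spectrum is concentrated where $\lambda_1=O(\sigma)$, which corresponds to correlation over about $1/\sigma$ pixels along a row.

THEOREM 4. *Let $\sigma$ be sufficiently small, let the true model be as in Example 1 or 2, and let $N\ge\sigma^{-100}$. With probability at least $1-K\sigma^2$,*

$$\ell_{Q'}\le\ell_{\tilde Q}-c\sigma^{-6}\quad\text{for every }\tilde Q\text{ such that }f\in C_{\tilde Q}.$$

*On the same event, the penalized rule errs if $0\le w\le c\sigma^{-6}$, and the posterior rule errs if $\ln N\le c\sigma^{-6}$.*

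The proof is in Appendix II.

*Proof of the lower bounds in Theorem 2.* For the posterior rule put $w=\ln N$. Choose $\sigma$ to be a sufficiently small constant multiple of $w^{-1/6}$. If $w\le N^{1/50}$, then $N\ge\sigma^{-100}$ for large $N$, so Theorem 4 applies. The parameters $\eta,\kappa,\beta$ in Example 1, and $\eta,\kappa$ in Example 2, are affine coordinates for $\phi$. The two families thus have prior probabilities of order $\sigma^5$ and $\sigma^3$, that is, $w^{-5/6}$ and $w^{-1/2}$. ∎

*Comments.* (1) For a single model of either example, the simplified rule is wrong with probability near one throughout the range $\sigma^{-100}\le N\le\exp(c\sigma^{-6})$. This statement involves no prior.

(2) A prior density that vanishes at the boundary like $\eta^k$ does not restore a polynomial rate. For $r=1$, the same argument gives the simplified rule an error of at least $c(\ln N)^{-(5+2k)/6}$.

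## 5. DISCUSSION

The edge effect has been studied mainly as a problem of estimation. Guyon [10] identified it and introduced the correction used in Theorem 3. Other remedies are tapering [11], the modification of Robinson and Vidal Sanz [12], and fitting the expected periodogram [13]. For time series, Dahlhaus [14] showed that asymptotics at a fixed model conceal the poor behavior of untapered methods near sharp spectral peaks, and he let the model vary with the sample size to expose it. We use the same device.

The present results give the size of the effect for the choice of neighbors, which the consistency theorems [4–7] do not address. The exponent in (3.2) comes from one degenerate configuration, a row of three pixels together with one pixel outside it. A set of such models with volume $\sigma^5$ produces a spurious gain in log likelihood of order $\sigma^{-6}$. Appendix III shows that no other noncollinear configuration in the $3\times3$ window is worse. Collinear models have large variance more often, but in that window their edge vector can be absorbed by their own parameters. In a larger window it can be fitted better by an additional neighbor, and the exponent falls to $1/2$.

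We have not determined the exact power of $N$ in the minimum probability of error, and (3.3) leaves a gap of $(\ln\ln N)^2$. The results are asymptotic, and auxiliary exponents such as $1/50$ and $100$ have not been optimized.

## APPENDIX I

*Proof of Theorem 1.* The derivatives of $1/f$ of order at most three are $O(\eta^{-5})$. By Parseval's identity and the Cauchy–Schwarz inequality,

$$\sum_k(1+|k|)|R(k)|\le K\eta^{-5},\qquad\sum_{|k|\ge N/2}|R(k)|\le K\eta^{-5}N^{-2}. \tag{1}$$

With $\psi(x)=x-\ln(1+x)$, we have

$$\ell(f+h/N)-\ell(f)=U(h)+\sum_{\Omega_\lambda}\psi\Big(\frac h{Nf}\Big),\qquad U(h)=N\sum_kh_k\hat R(k)-\frac1N\sum_{\Omega_\lambda}\frac hf .$$

Define $\xi$ by $U(h)=-(b+\xi,h)$.

The gradient of $h^2/f^2$ is $O(\eta^{-5}\|h\|^2)$, and $|h/(Nf)|\le K\eta^{-2}\|h\|/N$. For $\|h\|\le N^{1/5}$ the sum involving $\psi$ therefore equals

$$\tfrac12\|h\|^2+O\big((\eta^{-5}\|h\|^2+\eta^{-2}\|h\|^3)/N\big).$$

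This proves (b). If $\|\xi\|\le N^{1/20}$, then $\|v\|\le2N^{1/20}$, so (b) gives the bound in (c) on the sphere $\|h\|=N^{1/5}$. Convexity of $\ell$ extends it beyond the sphere.

To prove (a), fix $h$ with $\|h\|=1$. Pairs that wrap around the image are at distance at least $N/2$. Hence (1) gives

$$E\hat R(k)=\Big(1-\frac{|k_1|}N\Big)\Big(1-\frac{|k_2|}N\Big)R(k)+O(\eta^{-5}N^{-2}),$$

$$N^{-2}\sum_{\Omega_\lambda}e^{ik\cdot\lambda}/f=\sum_{j\in\mathbb Z^2}R(k+Nj)=R(k)+O(\eta^{-5}N^{-2}).$$

Thus $EU(h)=-(b,h)+o(1)$. For $\ell^*$ we get $EU(h)=o(1)$, because $R^*$ is unbiased.

For the variance, first replace $\hat R(k)$ by $N^{-2}\sum_{s\in\Omega_s}y(s)y(s+k)$, using the field outside the image. The homogeneous field $y(s)\sum_kh_ky(s+k)$ has covariance function

$$\Gamma=R\cdot(h*h*R)+(h*R)^2,$$

where $*$ denotes convolution of coefficient sequences. Parseval's identity gives $\sum\Gamma(k)=2$, and (1) gives $\sum|k||\Gamma(k)|\le K\eta^{-7}$. The modified $U(h)$ therefore has variance $2+O(\eta^{-7}/N)$.

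For either $\hat R$ or $R^*$, the modification changes $U(h)$ by a quadratic form whose squared coefficients sum to $O(1/N)$. The covariance operator of $y$ has norm $O(\eta^{-2})$, so this form has variance $O(\eta^{-4}/N)$. It follows that $\operatorname{Var}U(h)\le K$.

The matrix of the quadratic form in $U(h)$ has operator norm $O(1/N)$. Hence $U(h)-EU(h)=\sum\mu_j(e_j^2-1)$, with independent standard normal $e_j$, $\sum\mu_j^2\le K$, and $\max|\mu_j|\le K\eta^{-2}/N$. The Hanson–Wright inequality [15] bounds the probability that such a sum exceeds $x$ in modulus by

$$2\exp\Big(-c\min\Big\{\frac{x^2}{\sum\mu_j^2},\frac x{\max|\mu_j|}\Big\}\Big).$$

Applying it to an orthonormal basis of $V$ proves (a). ∎

## APPENDIX II

*Proof of Theorem 4.* Limits are taken as $\sigma\to0$, uniformly over the models and over $N\ge\sigma^{-100}$. Theorem 1 applies. We work on the event $\|\xi\|\le1/\sigma$, which has probability at least $1-K\sigma^2$. Write $t_j=e^{i\lambda_j}$.

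*Step 1: the covariances.* For $|\lambda_1|\le\pi$, both $\operatorname{Re}A$ and $|A|$ are of order $\sigma^2+\lambda_1^2$. Hence $R(0)$ is of order $\sigma^{-3}$, $\|v\|\le K\sigma^{-3}$, and

$$R(k_1,k_2)=R(0,k_2)+O\Big(\int|\lambda_1||A|^{-2}\Big)=R(0,k_2)+O(\sigma^{-2}). \tag{2}$$

In Example 1, write $A=M(\lambda_1)-\beta t_2$. Both $\operatorname{Re}M$ and $|M|$ are again of order $\sigma^2+\lambda_1^2$. Integration over $\lambda_2$ gives

$$R(0,1)=\rho\int\frac{\beta\operatorname{Re}M}{|M|^2(|M|^2-\beta^2)}\ge c\sigma^{-3}. \tag{3}$$

*Step 2: the correct classes.* Suppose that $f\in C_{\tilde Q}$, with polynomial $\tilde A$. We use unique factorization of Laurent polynomials.

In Example 1, $A$ is irreducible, because it has degree one in $t_2$ and a constant leading coefficient. Thus $\tilde A$ is a monomial times $A$ or $\bar A$. All three polynomials have positive real part, so winding numbers force the monomial to be constant. Hence $\tilde Q=\pm Q$ and $C_{\tilde Q}=C_Q$.

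In Example 2, $\tilde A$ has a constant term and divides a Laurent polynomial in $t_1$, so it involves only $t_1$. Its extreme exponents differ by two.

In both cases $C_{\tilde Q}\subset V_0$. Here $V_0$ is spanned by $1,\cos\lambda_1,\cos2\lambda_1$ and, in Example 1 only, also by $\cos\lambda_2$ and $\cos(\lambda_2\pm\lambda_1)$.

*Step 3: the best fit in a correct class.* Choose $f_1=f+h_1/N\in C_{\tilde Q}$ with $\ell(f_1)\le\min\{\ell(f),\ell_{\tilde Q}+1\}$. By Theorem 1, $\|h_1\|\le2\|v\|+1\le K\sigma^{-3}$. We claim that

$$\rho f_1=|A_1|^2,\qquad A_1=a_0+a_+t_1+a_-t_1^{-1}+a't_2,\qquad\|A_1-A\|_\infty\le K\sigma^{-6}/N, \tag{4}$$

with real coefficients, and with $a'=0$ in Example 2.

In Example 1, a representation with $a_0>0$ exists because $f_1\in C_Q$. The products $a'a_0$, $a'a_+$, $a'a_-$, and $a_+a_-$ are Fourier coefficients of $\rho f_1$. They agree with their values for $A$ to relative error $O(\sigma^{-5}/N)$. Since

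$$a_0^2=\frac{(a'a_0)^2(a_+a_-)}{(a'a_+)(a'a_-)},$$

the same is true of $a_0$, and then of the other coefficients.

In Example 2, let $d$ be the coefficient of $t_1^2$ in $\rho f_1$. Define $A_1$ by

$$A_1(0)=\sqrt{\rho f_1(0)},\qquad A_1(\pi)=\sqrt{\rho f_1(\pi)},\qquad a_+-a_-=\sqrt{(a_++a_-)^2-4d}.$$

For $f_1=f$ these three numbers are $\eta$, $2-\eta$, and $\kappa$. The first two change by $O(\sigma^{-5}/N)$, and so the third changes by $O(\sigma^{-6}/N)$. The functions $|A_1|^2$ and $\rho f_1$ agree at $0$, at $\pi$, and in their top coefficient, so they are equal. This proves (4).

*Step 4: a direction missing from the correct classes.* Put $A_0=1-\cos\lambda_1$, the limit of $A$. Let $j=2$ in Example 1 and $j=1$ in Example 2, and set

$$H=A_0t_j,\qquad g=2\operatorname{Re}(H\bar A)/\rho\in V.$$

The function $g/f=2\operatorname{Re}(H/A)$ is uniformly bounded and tends to $2\cos\lambda_j$ almost everywhere, hence in $L^2$. In particular $\|g\|^2\to2$. We claim that

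$$\sup\{|(h,g)|:h\in V_0,\ \|h\|=1\}\to0. \tag{5}$$

Take any sequence of models with $\sigma\to0$, and corresponding unit vectors $h\in V_0$. Along a subsequence, $\rho h$ converges to some $h^0\in V_0$ and $h/f$ converges weakly in $L^2$. The weak limit equals the pointwise limit $h^0/A_0^2$, which is therefore square integrable. Thus the coefficient of each power of $t_2$ in $h^0$ has a fourfold zero at $\lambda_1=0$. In $V_0$ this forces $h^0$ to be a constant multiple of $A_0^2$. Constants are orthogonal to $\cos\lambda_j$ in $L^2$, and (5) follows.

Next, $\rho g\to2A_0^2\cos\lambda_j$, and $A_0^2$ has coefficients $\frac14,-1,\frac32,-1,\frac14$. Substitution in (2.5), using (2), gives

$$\rho\,(b,g)=\begin{cases}-2R(0,1)+o(\sigma^{-3})&\text{in Example 1,}\\ R(0)+o(\sigma^{-3})&\text{in Example 2.}\end{cases}$$

By (5), $(h_1,g)=o(\sigma^{-3})$. Together with Step 1, this shows that $\tau=(v-h_1,g)/\|g\|^2$ satisfies $c\sigma^{-3}\le|\tau|\le K\sigma^{-3}$.

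*Step 5: comparison of the classes.* Let $f_2=|A_1+\tau H/N|^2/\rho$. The polynomial $A_1+\tau H/N$ is within $o(\sigma^2)$ of $A$, and its support is exactly $Q'\cup\{0\}$. Hence $f_2\in C_{Q'}$, with noise variance in $J$. By (4) and (2.4),

$$\|N(f_2-f)-h_1-\tau g\|\le K\sigma^{-13}/N .$$

Theorem 1(b) now gives

$$\ell(f_2)=\ell(f_1)-\tfrac12\tau^2\|g\|^2+o(1)\le\ell_{\tilde Q}-c\sigma^{-6}.$$

Since $|Q'|\le5$, the assertions about $\ell_{Q'}$ and the penalized rule follow.

For the posterior rule, the functions within uniform distance $N^{-2}$ of $f_2$ have $\nu_{Q'}$-measure at least $cN^{-12}$. On this set $\ell=\ell(f_2)+o(1)$, by Theorem 1(b). Since $Z_{\tilde Q}\le e^{-\ell_{\tilde Q}/2}$, we obtain

$$Z_{Q'}/Z_{\tilde Q}\ge cN^{-12}\exp(c\sigma^{-6}).$$

This tends to infinity if $\ln N$ is at most a sufficiently small multiple of $\sigma^{-6}$. ∎

## APPENDIX III

Here we bound the prior probability of a large variance.

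LEMMA 1. *Let $q_1,\dots,q_4\in\mathbb Z^2$, with no three collinear. Let $\Delta(\lambda,\lambda')$ be the determinant with rows*

$$(\cos q_j\cdot\lambda,\ \sin q_j\cdot\lambda,\ \cos q_j\cdot\lambda',\ \sin q_j\cdot\lambda').$$

*Then $\iint|\Delta|^{-\zeta}<\infty$ for $0<\zeta<1$.*

*Proof.* Substitute $\lambda=x+x'$ and $\lambda'=x-x'$, which preserves the measure on the torus. Put

$$S_{jk}(x)=\sin((q_j-q_k)\cdot x),\qquad F=(F_1,F_2)=(S_{12}S_{34},\,S_{13}S_{24}).$$

Column operations turn the $j$th row into $(\cos q_j\cdot x,\sin q_j\cdot x)\otimes(\cos q_j\cdot x',\sin q_j\cdot x')$. Expansion then shows that $\Delta$ is a nonzero constant times $F_1(x)F_2(x')-F_2(x)F_1(x')$.

Let $\omega(x)$ be the direction of $F(x)$ modulo $\pi$, and let $\Lambda$ be the image of $|F|^{-\zeta}dx$ under $\omega$. We must show that

$$\iint|\sin(\omega-\omega')|^{-\zeta}\,d\Lambda(\omega)\,d\Lambda(\omega')<\infty .$$

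By Young's inequality, it suffices that $\Lambda$ have a density in $L^p$ for every $p<2$.

Suppose that, in local coordinates $(x_1,x_2)$, either $\partial\omega/\partial x_1$ or $\partial^2\omega/\partial x_1^2$ is bounded away from zero. For each $x_2$, the image of $dx_1$ then has density at most $K|\omega-\omega_0|^{-1/2}$ for some $\omega_0$, and these densities are bounded in $L^p$. If the weight is bounded by an integrable function of $x_2$, Minkowski's inequality gives the required conclusion for this coordinate patch. By compactness, it remains to cover a neighborhood of each point by finitely many such patches. There are three cases, according to the angles $\theta_j=q_j\cdot x$ modulo $\pi$.

*The angles are distinct.* Then $F_1/F_2$ is their cross ratio $X(\theta)$, whose gradient $n$ in $\theta$ is nonzero. Suppose that all its first and second derivatives in $x$ vanish. Since $X$ is invariant under a common shift of the angles, its gradient and Hessian form vanish on the three-dimensional space

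$$\{(a+q_j\cdot e)_j:a\in\mathbb R,\ e\in\mathbb R^2\}.$$

This space is therefore $n^\perp$.

The cross ratio is constant along the projective flows $\dot\theta_j=\chi(\theta_j)$, for $\chi$ in the span of $1,\cos2\theta,\sin2\theta$. One differentiation gives $\sum n_j\chi(\theta_j)=0$. A second differentiation, in which the Hessian term vanishes, gives $\sum n_j(\chi\chi')(\theta_j)=0$. Thus $\sum n_je^{2ik\theta_j}=0$ for $|k|\le2$. The Vandermonde determinant then gives $n=0$, a contradiction. So some first or second directional derivative of $\omega$ is nonzero.

*Two angles coincide, but no three do.* The three products in the identity $S_{12}S_{34}-S_{13}S_{24}+S_{14}S_{23}=0$ are $F_1$, $F_2$, and $F_2-F_1$. Exactly one of them vanishes, and it does so to order one or two. Hence $F\ne0$, and some first or second directional derivative of $\omega$ is again nonzero.

*Three or four angles coincide.* The leading terms of $F_1$ and $F_2$ are forms of degree $d=1$ or $d=2$, respectively. They have no common factor, since no three of the $q_j$ are collinear. In polar coordinates $(\varphi,\varrho)$ about the point, $F/\varrho^d$ is thus smooth and nonzero up to $\varrho=0$. A nontrivial combination of the leading forms has zeros of order at most two in $\varphi$. Hence the first or second derivative of $\omega$ in $\varphi$ is nonzero at each point with $\varrho=0$. The weight is at most $K\varrho^{1-2\zeta}$, which is integrable. ∎

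LEMMA 2. *Let $T\ge2$.*

(a) *For every $Q$, $P(\gamma>T\mid Q)\le KT^{-1}\ln^2T$.*

(b) *If $r=1$ and $Q\cup\{0\}$ is not collinear, then $P(\gamma>T\mid Q)\le KT^{-5/3}$.*

*Proof.* If $Q$ is empty, then $\gamma=1$. Otherwise, multiplying $A$ by an independent uniform variable on $[1,2]$ gives a polynomial whose coefficients, including the constant term, have a bounded density on a bounded set.

For (a), fix $q\in Q$. Integration over the coefficients at $0$ and $q$ gives

$$P(|A(\lambda)|\le\epsilon)\le K\min\{1,\epsilon^2/|\sin q\cdot\lambda|\}.$$

For $\epsilon\le2$, the integral of this bound over $\lambda$ is at most $K\epsilon^2\ln(4/\epsilon)$. Summing over dyadic $\epsilon$, and using $|A|\ge\eta$, we get $E(\gamma;\ \eta\ge1/T)\le K\ln^2T$. Markov's inequality and (3.1) prove (a).

For (b), suppose first that $Q\cup\{0\}$ contains four points with no three collinear. Integration over their coefficients gives

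$$P(|A(\lambda)|\le\epsilon,\ |A(\lambda')|\le\epsilon')\le K(\epsilon^2\epsilon'^2/|\Delta|)^\zeta .$$

Take $23/24<\zeta<1$. Dyadic summation and Lemma 1 show that $Y=\int|A|^{-23/12}$ has a finite second moment. When $\eta\ge T^{-2}$ we have $\gamma\le T^{1/6}Y$. Hence

$$P(\gamma>T)\le KT^{-2}+P(Y>T^{5/6})\le KT^{-5/3}.$$

Five points of a $3\times3$ grid contain at most two collinear triples, and two such triples share a point. Any five points therefore include four as above. The remaining sets are triangles, and collinear triples with one further point. After a measure-preserving change of frequencies,

$$|A|=|M+\beta t_2|,\qquad M=a_-t_1^{-1}+a_0+a_+t_1 .$$

According to the position of the origin, either $a_0=1$ and $\operatorname{Re}M>|\beta|$, or $\beta=1$ and $|M|<1$.

Put $\mu=M(0)$, $\mu'=M(\pi)$, $\kappa=a_+-a_-$, $G=\mu^2-\beta^2$, and $G'=\mu'^2-\beta^2$. Integration over $\lambda_2$ gives $\gamma=\int\big||M|^2-\beta^2\big|^{-1}$. The substitution $x=\tan(\lambda_1/2)$ then yields

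$$\gamma=\frac{|G|^{-1/2}+|G'|^{-1/2}}{\big[2\sqrt{GG'}\pm(2\mu\mu'-2\beta^2+4\kappa^2)\big]^{1/2}}, \tag{6}$$

with the plus sign in the first alternative and the minus sign in the second.

*Triangle.* Here $a_0=1$ and $a_-=0$. Formula (6) becomes

$$\gamma=[1-(a_++\beta)^2]^{-1/2}[1-(a_+-\beta)^2]^{-1/2},$$

so $\gamma^{5/3}$ is integrable.

*Origin outside the triple.* The denominator of (6) is $2(\kappa_0^2-\kappa^2)^{1/2}$, where $2\kappa_0^2\ge\max\{1-|\mu|,1-|\mu'|\}$. Integration of $\gamma^{5/3}$ over $|\kappa|<\kappa_0$ leaves at most $K(1-|\mu|)^{-5/6}(1-|\mu'|)^{-1/3}$ plus the symmetric term. Again $\gamma^{5/3}$ is integrable.

*Origin in the middle of the triple.* Here $\mu+\mu'=2$, and by symmetry we may take $\mu\le1$. With $\epsilon=\mu-|\beta|\in(0,\mu]$, formula (6) gives

$$\gamma^{-2}\ge\epsilon\mu\,[\mu(1-\mu)+\kappa^2].$$

For fixed $\mu$, the set of $(\epsilon,\kappa)$ with $\gamma>T$ therefore has area at most $\pi T^{-2}\mu^{-3/2}(1-\mu)^{-1/2}$. Its area is also at most

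$$\int_{-\infty}^\infty\min\{\mu,\ T^{-2}\mu^{-1}\kappa^{-2}\}\,d\kappa=4/T .$$

Use the first bound for $\mu\ge T^{-2/3}$ and the second for smaller $\mu$. The total volume is at most $KT^{-5/3}$. ∎

## APPENDIX IV

Here we prove the upper bounds. Distances and balls $B(f,\epsilon)$ refer to the uniform norm. The true neighborhood is $Q$, and $m=|Q|$.

We use three standard facts [16, 17]. First, for a nonempty semialgebraic set $X$, $\dim(\bar X\setminus X)<\dim X$. Second, a continuous semialgebraic function $d\ge0$ on a compact semialgebraic set, with nonempty zero set $Z$, satisfies $\operatorname{dist}(\cdot,Z)\le Kd^{\alpha}$ for some $\alpha>0$. Third, within a bounded region, the $\epsilon$-neighborhood of a proper algebraic set has volume $O(\epsilon)$.

LEMMA 3. *Each of the following holds for some $\alpha>0$ and all $0<\epsilon<1$.*

(a) *If $X\subset V$ is a fixed semialgebraic set of dimension at most $m+1$, then*

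$$\nu_Q\{f\notin X:\operatorname{dist}(f,X)\le\epsilon\}\le K\epsilon^\alpha,$$

*where $K$ and $\alpha$ may depend on $X$. If $\dim X\le m$, then also $\nu_Q(X)=0$.*

(b) *If $|Q'|>m$, then $\nu_{Q'}(B(f,\epsilon))\le\epsilon^{m+1+\alpha}$ outside a set of $f$ of $\nu_Q$-measure at most $K\epsilon^\alpha$.*

*Proof.* The map $(\phi,\rho)\mapsto f$ is finite-to-one, because $A$ divides $f$, has support in a fixed finite set, and has constant term one. Semialgebraic sets of dimension at most $m$, including $\bar X\setminus X$, are therefore $\nu_Q$-null.

Regard $d=\operatorname{dist}(f,X)$ as a function on $\bar D_Q\times J$. If it has no zeros, (a) is immediate. Otherwise, a point with $0<d\le\epsilon$ lies within $K\epsilon^\alpha$ of the boundary of its zero set. That boundary is contained in a proper algebraic set, and (a) follows.

For (b), choose $m+1$ Fourier coefficients of $f$ whose Jacobian $\mathcal J$ with respect to $(\phi,1/\rho)$ is a nonzero polynomial. This is possible because the map is finite-to-one. By change of variables and Bézout's theorem,

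$$P\big(f\in B(f',\epsilon),\ |\mathcal J|\ge\tau\mid Q\big)\le K\epsilon^{m+1}/\tau\qquad\text{for every }f'.$$

The probability is zero unless $\operatorname{dist}(f',C_Q)\le\epsilon$. By (a), such $f'$ have $\nu_{Q'}$-measure at most $K\epsilon^\alpha$. Fubini's theorem gives

$$E\big(\nu_{Q'}(B(f,\epsilon));\ |\mathcal J|\ge\tau\mid Q\big)\le K\epsilon^{m+1+\alpha}/\tau .$$

Take $\tau=\epsilon^{\alpha/3}$ and apply Markov's inequality at the level $\epsilon^{m+1+\alpha/3}$. By the second and third facts above, $P(|\mathcal J|<\tau)$ is bounded by a constant times a positive power of $\tau$. Decreasing $\alpha$ proves (b). ∎

LEMMA 4. *Let $r=1$ and $Q=\{a\}$ or $\{a,-a\}$. Outside a set of prior probability $KN^{-\delta}$, for some $\delta>0$, there is an $h_0\in V$ with $\|h_0-b\|\le1$ such that $f+h_0/N$ is a model of $C_Q$ with noise variance in $J$.*

*Proof.* By (3.1), we may assume that $\eta\ge N^{-1/50}$. The function $f$ depends only on $a\cdot\lambda$, so $R$ vanishes off $\mathbb Za$. Let $V_a$ be spanned by $1$, $\cos(a\cdot\lambda)$, and $\cos(2a\cdot\lambda)$. Since $r=1$, the other frequencies in $V$ lie off $\mathbb Za$. Their cosines are orthogonal both to $V_a$ and to $b$, so $b\in V_a$.

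If $Q=\{a,-a\}$, let $X$ be the complement in $V_a$ of the set of models of $C_Q$ with noise variance in $J$. Its dimension is at most $3=m+1$. By Lemma 3(a), we may assume that $\operatorname{dist}(f,X)>N^{-1/2}$. Then $h_0=b$ has the required properties.

If $Q=\{a\}$, then $R(ja)=R(0)(-\phi_a)^{|j|}$. For $\epsilon\ge0$, let $f_\epsilon$ be the model with coefficient $\phi_ae^{-\epsilon}$ and the same value of $R(0)$. Differentiating $\int h/f_\epsilon$ at $\epsilon=0$ shows that $b=n\dot f_0$, where $n=|a_1|+|a_2|$. Also $\|\ddot f_\epsilon\|_\infty\le K\eta^{-2}$. Hence $h_0=N(f_{n/N}-f)$ satisfies $\|h_0-b\|\le K\eta^{-4}/N$. The noise variance changes by $O(1/(N\eta))$, so it remains in $J$ outside a set of probability $KN^{-1/2}$. ∎

*Proof of the upper bounds in Theorem 2.* Use the $h_0$ of Lemma 4 for the classes covered there, and put $h_0=0$ for all other classes. For some $0<\delta\le1/50$, the following hold outside an event of probability $KN^{-\delta}$:

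(i) $\eta\ge N^{-1/50}$, $\|\xi\|\le N^{1/20}$, and $h_0$ is defined;

(ii) every class with at most $m$ neighbors that does not contain $f$ is at distance greater than $N^{-1/2}$ from $f$.

This follows from (3.1), Theorem 1(a), and Lemmas 3 and 4. Assume (i) and (ii), and put $L=\ell(f)-\frac12\|v\|^2$. Theorem 1 gives

$$\ell_{Q'}\ge L-o(1)\ \text{ for all }Q',\qquad \ell_Q\le L+\tfrac12\|v-h_0\|^2+o(1). \tag{7}$$

Consider a penalized rule with $w\to\infty$ and $w\le N^\delta$. By Theorem 1(c), the classes in (ii) have $\ell_{Q'}\ge\ell_Q+\frac13N^{2/5}$, so they are not selected. By (7), a class with more than $m$ neighbors can be selected only if $\|v-h_0\|^2\ge w$.

For the posterior rule, put $w=\ln N$ and $\epsilon=w^3/N$. At a further cost of $K/w$ in probability, assume that $\eta\ge1/w$, that $\|\xi\|\le w$, and that the bound of Lemma 3(b) holds for all larger classes. Then $\|v\|\le Kw^2$, so Theorem 1 gives $\ell\ge L+cw^6$ outside $B(f,\epsilon)$. The classes in (ii) do not meet this ball. Every incorrect class therefore satisfies

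$$Z_{Q'}\le Ke^{-L/2}\,(w^3/N)^{m+1+\alpha}.$$

The parametrization of $f$ is Lipschitz on the convex set $D_Q\times J$. Hence the ball $B(f+h_0/N,\eta^2/N)$ has $\nu_Q$-measure at least $c(\eta^2/N)^{m+1}$. On this ball $\ell\le L+\|v-h_0\|^2+K$, by (2.4) and Theorem 1(b). Thus

$$Z_Q\ge c\,e^{-L/2}\,e^{-\|v-h_0\|^2/2}\,(w^2N)^{-(m+1)} .$$

For large $N$, the posterior rule is therefore correct whenever $\|v-h_0\|^2\le\alpha w$.

For both rules, then, outside an event of probability $K/w$, an error requires $\|v-h_0\|^2\ge cw$. For the classes of Lemma 4 this implies $\|\xi\|\ge c\sqrt w$, which has probability at most $Ke^{-cw}$. For the other classes it implies either the same inequality or $\gamma\ge c\sqrt w$. The latter is impossible for empty $Q$ and large $w$. In the remaining cases, Lemma 2 bounds its probability by $Kw^{-5/6}$ if $r=1$, and by $Kw^{-1/2}\ln^2w$ if $r\ge2$. ∎

*Proof of Theorem 3.* Repeat the argument for the penalized rule with $\ell^*$, $b=h_0=0$, and $w=2\ln N$. Outside an event of probability $KN^{-\delta}$, an error requires $\|\xi\|^2\ge2\ln N$. By Theorem 1(a), this has probability at most $KN^{-c}$. ∎
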